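# Outage, Delay and Excess Rate in Precoded Integer-Forcing Source Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integer-forcing source coding compresses $K$ correlated Gaussian sources with equal-rate quantizers, and an orthonormal precoder protects it against unfavorable covariance matrices. We ask for the least excess rate over the Berger–Tung benchmark that *any* distribution on orthonormal precoders of delay at most $T$ can guarantee, for every covariance matrix, with outage probability $\epsilon$. For $K^{-K^2}\le\epsilon\le 1/4$ and $T\le 2^{K^{1/10}}$, the answer is

$$\max\left\{\frac12\log\Big(K+\frac{\log(1/\epsilon)}{\log K}\Big),\ \frac{\log(1/\epsilon)}{KT}\right\}$$

bits per source, up to an absolute additive constant, with or without successive decoding. Without successive decoding, the formula holds at every delay up to $\frac12\log\log K+O(1)$. It is attained by a uniformly random rotation over a suitable number of time slots.

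## I. Introduction

In integer-forcing (IF) source coding [1], every component of a Gaussian vector is quantized at the same rate and reduced modulo a lattice. The decoder undoes the reduction using integer combinations of small variance. For some covariance matrices there are too few such combinations, and the rate is far above the Berger–Tung benchmark.

Domanovitz and Erez [2] analyzed two remedies. After a uniformly random rotation of the $K$ sources, an excess sum rate $\Delta R$ fails with probability at most $c(K)2^{-\Delta R}$, where $c(K)=2^{\Theta(K\log K)}$. After an algebraic transformation over $2K$ time slots, there is no outage. The gap in that case, by a theorem attributed in [2] to Ordentlich, is at most $2K^3\log(2K^2)$ plus a term depending on the code.

These are two particular designs, and they differ in both delay and reliability. This raises the question of what a prescribed reliability must cost. In particular, can a better ensemble or a longer block beat the random rotation, and when does coding over time become necessary?

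We answer these questions up to a constant number of bits per source, for outage probabilities between $K^{-K^2}$ and $1/4$ and delays up to $2^{K^{1/10}}$. Down to outage probability $K^{-K/2}$, the optimal gap is $\frac12\log K+O(1)$ per source, and one time slot suffices. Each further factor $K^{-\Theta(K)}$ in outage probability calls for one more slot. The optimal gap is then half the logarithm of the number of jointly processed samples. Our constants are not optimized, so the results describe scaling and are not numerical guarantees for small $K$.

The closest earlier results, besides [2], are its channel-coding counterparts for random [3] and algebraic [4] precoding. Lower bounds on outage were obtained in [5] for two transmit antennas and Haar-distributed precoding. We know of no published converse that covers all ensembles.

The outage bounds of [2], [3] use a union bound over short vectors of a dual lattice. We take the union over dual sublattices of every rank, as Shapira and Weiss [6] did for a different random lattice model, and then apply a covering-radius bound from [7], [8]. The converse first shows that reliability forces short integer combinations to have high rank. It then constructs a random source under which these combinations have large variance. The counting in this step adapts Maurey's sampling argument [9] and the container idea of Kleitman and Winston [10].

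Section II sets up the problem and Section III states the tradeoff. Sections IV and V prove achievability and the converse. Section VI briefly treats deterministic precoding.

## II. Problem Formulation and Background

Logarithms are to base 2. The letters $c,c_0,c_1$ denote positive absolute constants, and $c$ may change between occurrences. For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product.

### A. Precoded Integer-Forcing Source Coding

The source emits i.i.d. vectors $\mathcal N(0,\Sigma)$ in $\mathbb R^K$, with $K\ge2$, and the distortion is normalized to one. Put $F=(I+\Sigma)^{1/2}$. The Berger–Tung benchmark is $R_{\rm BT}=\log\det F$.

A precoder of delay $T$ is an orthonormal matrix $P$ of order $n=KT$, applied to $T$ consecutive source vectors. Its rows form an orthonormal basis $X_1,\dots,X_n$ of $\mathbb R^{K\times T}$. Write

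$$X_a=\sum_j a_jX_j,\qquad \Lambda=\{X_a:a\in\mathbb Z^n\}.$$

Then $\|X_a\|=\|a\|$. The lattice $F\Lambda$ has determinant $(\det F)^T$, and its dual is $F^{-1}\Lambda$.

The combination $a$ of the quantized outputs has variance $\|FX_a\|^2$. By [1, Theorem 1], the IF sum rate per time slot is

$$R_{\rm IF}=K\log\lambda_n(F\Lambda),$$

where $\lambda_j$ denotes the $j$th successive minimum.

For successive IF (IF-SUC; see [2], [11]), $\lambda_n$ is replaced by $\tilde\lambda$. This is the minimum, over ordered $n$-tuples of independent lattice vectors, of the largest Gram–Schmidt length. For a lattice $\mathcal L$ of rank $n$ and any nonzero $y$ in its dual,

$$\max\{\lambda_1(\mathcal L),\ (\det\mathcal L)^{1/n},\ 1/\|y\|\}\le\tilde\lambda(\mathcal L)\le\lambda_n(\mathcal L).\tag{1}$$

For the third term, take the first vector of the tuple that is not orthogonal to $y$. Its Gram–Schmidt component has a nonzero integer inner product with $y$.

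### B. Outage Formulation

The *gap per source* is

$$g(\Sigma,P)=\frac{R_{\rm IF}-R_{\rm BT}}K=\log\lambda_n(F\Lambda)-\frac1K\log\det F,$$

and similarly for IF-SUC. By (1), both gaps are nonnegative.

An *ensemble* of delay $T$ is any probability distribution on precoders of that delay. The precoder is drawn independently of the source. The decoder knows both $P$ and $\Sigma$. As in the rate-independent bounds of [2], the worst case is taken over all covariance matrices:

$$P^{\rm WC}_{\rm out}(\delta)=\sup_\Sigma\Pr\big(g(\Sigma,P)>\delta\big).$$

Let $\delta^*(K,T,\epsilon)$ be the infimum of those $\delta$ for which some ensemble of delay at most $T$ has $P^{\rm WC}_{\rm out}(\delta)\le\epsilon$. The Haar distribution is called the circular real ensemble (CRE).

### C. Results Used in the Proofs

A lattice is *stable* if its determinant is one and all its sublattices have determinant at least one. A quotient by a primitive sublattice is identified with an orthogonal projection. The covering radius is denoted by $\mu$.

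**Fact 1** (canonical filtration; see [7]). Every lattice $\mathcal L$ of rank $n$ has a chain of primitive sublattices $0=\mathcal L_0\subset\dots\subset\mathcal L_s=\mathcal L$ such that $\mathcal L_j/\mathcal L_{j-1}$ is $\ell_j$ times a stable lattice, with $\ell_1<\dots<\ell_s$. Moreover,
$$\lambda_n(\mathcal L)^2\le4\mu(\mathcal L)^2\le4\sum_j\mu(\mathcal L_j/\mathcal L_{j-1})^2.$$

**Fact 2** ([7, Section 6] with [8]). A stable lattice of rank $d$ has $\mu\le c\sqrt d$. Regev and Stephens-Davidowitz proved this with $c$ proportional to the slicing constant. Klartag and Lehec proved that the slicing constant is bounded.

**Fact 3** ([12]). If $Q$ is positive definite of order $n$ and $V$ is a uniformly random $n\times k$ matrix with orthonormal columns, then $\mathbb E\det(V^\top QV)^{-n/2}=(\det Q)^{-k/2}$.

**Fact 4** ([13]). For $0<\eta\le1$, the rank-$k$ orthogonal projections on $\mathbb R^K$ contain an $\eta$-net, in operator norm, of size at most $(c/\eta)^{k(K-k)}$.

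**Fact 5** ([14, Chapter 5]). If $K\ge3$, $V$ is uniform on $SO(K)$, and $f$ is 1-Lipschitz for the Frobenius norm, then $\Pr(|f(V)-\mathbb Ef|>t)\le2e^{-cKt^2}$.

## III. The Optimal Tradeoff

Define

$$E=\log\frac1\epsilon,\qquad T_0=\left\lceil\frac E{K\log K}\right\rceil,\qquad \Psi=\max\left\{\frac12\log(KT_0),\ \frac E{KT}\right\}.$$

The number $KT_0$ is within a factor of two of $K+E/\log K$.

**Theorem 1.** Let $K\ge2$ and $K^{-K^2}\le\epsilon\le1/4$.

(a) If $T\le2^{K^{1/10}}$, then for both IF and IF-SUC,
$$|\delta^*(K,T,\epsilon)-\Psi|\le c.$$

(b) For IF and every $T$,
$$\Psi-\tfrac12\log\log K-c\le\delta^*(K,T,\epsilon)\le\Psi+c.$$

The upper bounds are attained by the CRE of delay $\min\{T,2T_0\}$.

For example, let $\epsilon=2^{-K^\alpha}$ with $1<\alpha\le2$ fixed and $K$ large. The best space-only ensemble has gap $K^{\alpha-1}+O(1)$ per source. A delay of order $K^{\alpha-1}/\log K$ lowers the gap to

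$$\tfrac\alpha2\log K-\tfrac12\log\log K+O(1).$$

That order of delay is necessary, and no polynomial delay improves the gap by more than a constant.

## IV. Upper Bound on the Outage Probability of CRE Precoding

We need a version of Schmidt's sublattice count [15] that is uniform in all parameters.

**Lemma 1.** For $1\le k\le n$ and $H>0$, at most $6^{kn}H^n$ primitive rank-$k$ sublattices of $\mathbb Z^n$ have determinant at most $H$.

*Proof.* See Appendix A. ∎

**Lemma 2.** Let $G$ have order $n$ and $|\det G|=1$, and let $O$ be drawn from the CRE. For every $t\ge1$,

$$\Pr\left(\lambda_n(GO\mathbb Z^n)>c_0\sqrt{n+t^2}\right)\le t^{-n}.$$

*Proof.* The dual of $\mathcal L=GO\mathbb Z^n$ is $\mathcal L^*=G^{-\top}O\mathbb Z^n$. Fix a rank-$k$ sublattice $M\subset\mathbb Z^n$. Then $\det(G^{-\top}OM)$ is distributed as $\det(M)/Z$, where

$$Z=\det(V^\top G^{-1}G^{-\top}V)^{-1/2}$$

and $V$ is as in Fact 3. The law of $Z$ is the same for all such $M$, and $\mathbb EZ^n=1$. Hence the expected number of primitive rank-$k$ sublattices of $\mathcal L^*$ with determinant at most $x$ is

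$$\mathbb E\,\#\{M\text{ primitive of rank }k:\det M\le xZ\}\le6^{kn}x^n.$$

Take $x=12^{-k}/t$ and sum over $k$. Outside an event of probability at most $t^{-n}\sum_{k\ge1}2^{-kn}\le t^{-n}$, every nonzero primitive sublattice $M'\subset\mathcal L^*$ satisfies

$$\det M'>12^{-\operatorname{rank}M'}/t.\tag{2}$$

Assume (2), and let $d_j$ be the rank of $\mathcal L_j/\mathcal L_{j-1}$ in Fact 1. The dual of $\mathcal L/\mathcal L_{j-1}$ is a primitive sublattice of $\mathcal L^*$ with determinant $\prod_{i\ge j}\ell_i^{-d_i}$. Applying (2) at the first $j$ with $\ell_j>12$, if there is one, gives

$$\prod_{i:\,\ell_i>12}(\ell_i/12)^{2d_i}\le t^2.$$

Numbers $x_i\ge1$ satisfy $\sum(x_i-1)\le\prod x_i-1$. Therefore $\sum_i d_i(\ell_i/12)^2\le n+t^2$, with the sum taken over all $i$. Facts 1 and 2 complete the proof. ∎

**Theorem 2.** For the CRE of any delay $T$, with IF or IF-SUC,

$$P^{\rm WC}_{\rm out}(\delta)\le2^{-KT(\delta-c)}\qquad\text{whenever }\ \delta\ge\tfrac12\log(KT)+c.$$

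*Proof.* Take $c=\log(\sqrt2c_0)$, where we may assume $c_0\ge1$. Apply Lemma 2 with $G=(I_T\otimes F)/(\det F)^{1/K}$ and $t=2^{\delta-c}\ge\sqrt n$. Then $c_0\sqrt{n+t^2}\le2^\delta$. The IF-SUC case follows from (1). ∎

### A. Application: Distributed Compression at Relays

Suppose the sources are received through a real channel with i.i.d. zero-mean Gaussian entries. As observed in [2], the channel itself then supplies a CRE rotation. Theorem 2 with $T=1$ gives

$$\Pr(R_{\rm IF}>R_{\rm BT}+\Delta R)\le2^{cK}2^{-\Delta R}\qquad\text{for }\ \Delta R\ge\tfrac K2\log K+cK.$$

In this range, the prefactor $2^{\Theta(K\log K)}$ of [2, Theorem 2] is replaced by $2^{O(K)}$.

## V. Lower Bounds for Arbitrary Ensembles

### A. The Effect of Short Delay

**Theorem 3.** Every ensemble of delay $T<K$, with IF or IF-SUC, satisfies

$$P^{\rm WC}_{\rm out}(\delta)\ge2^{-KT(\delta+c)}\qquad\text{for all }\delta\ge0.$$

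*Proof.* Let $\eta=2^{-(\delta+2)K/(K-T)}$, and take the $\eta$-net of rank-$T$ projections from Fact 4. To each net point $\Pi'$ associate the source with $F=I+(\eta^{-1}-1)\Pi'$.

For any precoder, some rank-$T$ projection $\Pi$ satisfies $\Pi X_1=X_1$. For a net point $\Pi'$ within $\eta$ of $\Pi$,

$$\|F^{-1}X_1\|\le\|(\Pi-\Pi')X_1\|+\eta\le2\eta.$$

By (1), the gap for this source is at least $(1-T/K)\log(1/\eta)-1=\delta+1$. Thus every precoder is in outage for some source in the net. The union bound gives

$$1\le c^{T(K-T)}\,2^{KT(\delta+2)}\,P^{\rm WC}_{\rm out}(\delta).\qquad∎$$

### B. Reliability Forces High Rank

Throughout Sections V-B and V-C we assume $K^{-K^2}\le\epsilon\le1/4$, so that $T_0\le K$. In Lemmas 3–5, $K$ exceeds a sufficiently large absolute constant.

Call a precoder *spread* if every nonzero $X\in\Lambda$ with $\|X\|\le K$ has at least $T_0/10$ singular values larger than $K^{-3}$.

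**Lemma 3.** Suppose an ensemble has $P^{\rm WC}_{\rm out}(\delta)\le\epsilon$ for some $\delta<\log K$, with IF or IF-SUC. Then its precoder is spread with probability at least $1/2$.

*Proof.* Put $k=\lfloor(E-1)/(5K\log K)\rfloor$. Then $k\le K/5$, and $10(k+1)\ge T_0$ because $E\ge2$. If $k=0$, every precoder is spread, since a matrix of norm at least one has a singular value of at least $K^{-1/2}$.

Let $k\ge1$. Take a $K^{-4}$-net of rank-$k$ projections, of size at most $K^{5kK}$. To each net point $\Pi'$ associate $F=I+(K^4-1)\Pi'$.

A precoder that is not spread has a nonzero $X\in\Lambda$ with $\|X\|\le K$ and at most $k$ singular values above $K^{-3}$. Some rank-$k$ projection $\Pi$ then satisfies $\|(I-\Pi)X\|\le K^{-5/2}$. For a net point near $\Pi$,

$$\|F^{-1}X\|\le\|(I-\Pi)X\|+\|(\Pi-\Pi')X\|+K^{-4}\|X\|\le K^{-5/2}+2K^{-3}\le K^{-2}.$$

By (1), the gap is at least $(2-4k/K)\log K>\delta$. The probability of not being spread is therefore at most $K^{5kK}\epsilon\le1/2$. ∎

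### C. A Random Source That Is Hard for Spread Precoders

The source has two independent parts. The first has very large variance in a few directions. Let $r=\lfloor K/(7\log K)\rfloor$, let $U$ be a $K\times r$ matrix of i.i.d. standard Gaussians, and put

$$\Sigma_1=4K^{10}UU^\top.$$

**Lemma 4.** With probability at least $0.9$ we have $\|U\|\le K$, and in that case $\frac12\log\det(I+\Sigma_1)\le K$. Furthermore, if the precoder is spread, every $a\in\mathbb Z^n$ with $0<\|a\|\le K$ satisfies

$$\Pr\big(\|U^\top X_a\|\le K^{-4}\big)\le2^{-KT_0/80}.\tag{3}$$

*Proof.* The first claim follows from $\mathbb E\|U\|^2=Kr$ and Markov's inequality. The second follows from $\frac r2\log(1+4K^{12})\le7r\log K\le K$.

Let $\sigma_j$ be the singular values of $X_a$. Then $\|U^\top X_a\|^2=\sum_{u\le r}\sum_j\sigma_j^2\xi_{uj}^2$, with i.i.d. standard Gaussians $\xi_{uj}$. The event in (3) forces $|\xi_{uj}|\le1/K$ for at least $rT_0/10$ specified pairs $(u,j)$. Its probability is at most $K^{-rT_0/10}$, and $r\log K\ge K/8$. ∎

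A union bound over all integer vectors of squared norm at most $m$ involves about $2^{m\log(n/m)}$ terms when $n\gg m$. This is too many for a bound that is tight to within a constant. The second part of the source reduces the count to $2^{O(m)}$.

Let $V$ be uniform on $SO(K)$ and independent of $U$, and let $L=\lceil\frac1{10}\log K\rceil$. For $1\le l\le L$, let $\Pi_l$ project onto the span of the first $\lceil2^{-l}K\rceil$ columns of $V$. Put

$$\Sigma_0=\sum_{l=1}^L8^l\,\Pi_l.$$

The function $\log\det(I+\cdot)$ is subadditive on positive semidefinite matrices, so

$$\tfrac12\log\det(I+\Sigma_0)\le K\sum_{l\ge1}2^{-l}(3l+1)=7K.\tag{4}$$

**Lemma 5.** Fix a precoder of delay $T\le2^{K^{1/10}}$ and a positive multiple $m$ of $2^L$. With probability at least $0.9$ over $V$, the set

$$\mathcal S_m=\Big\{a\in\mathbb Z^n:\ \|a\|^2+\sum_{l=1}^L8^l\|\Pi_lX_a\|^2\le m\Big\}$$

has at most $2^{c_1m}$ elements, where $c_1\ge1$.

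*Proof.* See Appendix B. ∎

**Theorem 4.** Let $K\ge2$ and $K^{-K^2}\le\epsilon\le1/4$. Suppose an ensemble of delay $T$ has $P^{\rm WC}_{\rm out}(\delta)\le\epsilon$.

(a) If $T\le2^{K^{1/10}}$, then $\delta\ge\frac12\log(KT_0)-c$, for IF and IF-SUC.

(b) For IF and every $T$, $\delta\ge\frac12\log(KT_0)-\frac12\log\log K-c$.

*Proof.* Since $\delta\ge0$ and $KT_0\le K^2$, we may assume that $K$ is large and $\delta<\log K$.

In each case we give a random covariance matrix, independent of the precoder, and a number $m\le K^2$. We show that for every spread precoder,

$$\Pr_\Sigma\big(g(\Sigma,P)>\tfrac12\log m-8\big)\ge0.7.\tag{5}$$

If $\delta\le\frac12\log m-8$, then Lemma 3 and (5) give an average outage probability of at least $0.35>\epsilon$. This is impossible, so (5) implies $\delta>\frac12\log m-8$.

*(a)* Take $\Sigma=\Sigma_0+\Sigma_1$. Let $m$ be the largest multiple of $2^L$ not exceeding $KT_0/(160c_1)$. For large $K$, $m\ge KT_0/(320c_1)$.

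A nonzero $a$ with $\|FX_a\|^2\le m$ lies in $\mathcal S_m$ and satisfies $\|U^\top X_a\|\le K^{-4}$. Condition on a $V$ for which $|\mathcal S_m|\le2^{c_1m}$. By (3), such an $a$ exists with probability at most $2^{-KT_0/160}\le0.1$.

Together with Lemmas 4 and 5 and (4), this shows that with probability at least $0.7$ we have both $\lambda_1(F\Lambda)^2>m$ and $R_{\rm BT}\le8K$. Now (1) gives (5).

*(b)* Take $\Sigma=\Sigma_1$ and $m=\lfloor KT_0/(10^4\log K)\rfloor$. Among any $n$ independent integer vectors, one has $a_1\ne0$. It suffices to exclude short vectors of this kind, and we do so by localizing around the index 1.

The $(u,v)$ entry of $X_iX_j^\top$ is $\langle e_ve_u^\top X_i,X_j\rangle$. Parseval's identity therefore gives

$$\sum_j\|X_iX_j^\top\|^2=K.$$

Join distinct indices $i,j$ when $\|X_iX_j^\top\|>K^{-14}$. The resulting graph has degree at most $K^{29}$, regardless of $T$.

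Let $\mathcal A$ consist of the integer vectors of squared norm at most $m$ whose support is connected and contains 1. Each such support is traced by a walk of $2m$ steps from 1, with pauses allowed. Hence

$$|\mathcal A|\le(K^{29}+1)^{2m}(2K+1)^m\le K^{62m}\le2^{KT_0/160}.$$

By Lemma 4, with probability at least $0.8$ we have $\|U\|\le K$ and $\|U^\top X_{a'}\|>K^{-4}$ for all $a'\in\mathcal A$.

On this event, suppose that $a_1\ne0$ and $\|FX_a\|^2\le m$. Then $\|a\|_1\le\|a\|^2\le m\le K^2$. Write $a=a'+a''$, where $a'\in\mathcal A$ is the restriction of $a$ to the component of its support containing 1. No edge joins the two supports, so

$$\|X_{a'}X_{a''}^\top\|\le K^{-14}\|a'\|_1\|a''\|_1\le K^{-10}/4.$$

Since $\|UU^\top\|\le K^2$,

$$\|U^\top X_a\|^2\ge\|U^\top X_{a'}\|^2+2\langle UU^\top,X_{a'}X_{a''}^\top\rangle>K^{-8}/2.$$

Thus $\|FX_a\|^2>2K^2>m$, a contradiction. It follows that $\lambda_n(F\Lambda)^2>m$ and $R_{\rm BT}\le K$, which gives (5). ∎

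### D. Proof of Theorem 1

By Theorem 2, the CRE of delay $T'$ achieves outage probability at most $\epsilon$ with gap

$$\max\{\tfrac12\log(KT'),\ E/(KT')\}+c.$$

Take $T'=\min\{T,2T_0\}$. The first term is at most $\frac12\log(KT_0)+\frac12$. The second equals $E/(KT)$ if $T'=T$, and is at most $\frac12\log K$ otherwise. This proves the upper bounds.

For $T<K$, the lower bounds follow from Theorems 3 and 4, applied at each delay up to $T$. For $T\ge K$ we have

$$\frac E{KT}\le\frac{T_0}K\log K\le\frac12\log(KT_0).$$

The last inequality holds because $x\mapsto\frac12\log(Kx)-\frac xK\log K$ is concave and is nonnegative at $x=1$ and $x=K$. Theorem 4 alone then suffices. ∎

## VI. Deterministic Precoding

The formula of Theorem 1 cannot extend to arbitrarily small $\epsilon$, because algebraic precoders have a finite gap with no outage [2]. When $K$ is a power of two, the tradeoff levels off at the edge of our range. This follows from a known perfect code and an argument that is standard for ideal lattices [16].

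**Proposition 1.** If $K$ is a power of two, there is a precoder of delay $2K$ with $g(\Sigma,P)\le\log K+\frac12\log10$ for every $\Sigma$.

*Proof.* Let $\zeta=e^{2\pi i/(4K)}$ and $D=\operatorname{diag}(\zeta,\zeta^5,\dots,\zeta^{5^{K-1}})$. Let $\Gamma$ be the downward cyclic shift with its corner entry replaced by $\gamma=(1+2i)/(1-2i)$. Consider the $n=2K^2$ unitary matrices

$$W=i^e\Gamma^jD^l,\qquad e\in\{0,1\},\quad0\le j,l<K.$$

By [17, Proposition 1 and Section II-C], the matrices $W/\sqrt K$ form an orthonormal basis of $\mathbb C^{K\times K}\cong\mathbb R^{K\times2K}$. Moreover, every nonzero element of their integer span $\Lambda$ is invertible.

The relations $D^K=iI$, $\Gamma^K=\gamma I$ and $D\Gamma=\Gamma D^5$ show that $(1-2i)\Lambda W\subset\Lambda$. Let $FX$ be a shortest nonzero vector of $F\Lambda$. The $n$ vectors $(1-2i)FXW$ are independent, lie in $F\Lambda$, and have length $\sqrt5\,\|FX\|$. Minkowski's theorem gives $\|FX\|\le\sqrt n\,(\det F)^{1/K}$, and the claim follows. ∎

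## VII. Summary

We determined the optimal tradeoff between excess rate, outage probability and delay for orthonormally precoded IF source coding. The characterization is tight to a constant number of bits per source for $K^{-K^2}\le\epsilon\le1/4$ and $T\le2^{K^{1/10}}$. In this range, neither a specially designed ensemble nor successive decoding improves on a suitably long uniform rotation by more than a constant. For plain IF, longer blocks can save at most a further $\frac12\log\log K+O(1)$ bits per source. We have not determined whether that saving can be realized.

## Appendix A: Proof of Lemma 1

Let $M$ have rank $k$ and determinant at most $H$. Choose a $k\times k$ minor of a basis matrix with the largest absolute value, and call that value $q$. By the Cauchy–Binet formula, $1\le q\le H$. Projection onto the corresponding coordinates maps $M$ bijectively onto a sublattice $M_0\subset\mathbb Z^k$ of index $q$.

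There are at most $2^n$ choices of coordinates. By the Hermite normal form, the number of choices of $M_0$ is at most

$$\sum_{d_1\cdots d_k\le H}d_2d_3^2\cdots d_k^{k-1}\le H^k\prod_{j=2}^k\sum_{d\ge1}d^{-j}\le3H^k,$$

where we summed over $d_k$ first.

On $M$, each of the other $n-k$ coordinates is an integer-valued linear function of the chosen ones. It is therefore given by a vector $y\in M_0^*$. Cramer's rule and the maximality of the minor give $y\in[-1,1]^k$. Since $M_0^*$ is a union of $q$ cosets of $\mathbb Z^k$, there are at most $3^kH$ choices of $y$.

These data determine $M$. The total is at most $2^n\cdot3H^k(3^kH)^{n-k}\le6^{kn}H^n$. ∎

## Appendix B: Proof of Lemma 5

Let $M_l$ be the $n\times n$ matrix with entries $\langle X_i,\Pi_lX_j\rangle$. It is an orthogonal projection, and $\|M_la\|=\|\Pi_lX_a\|$. Its mean is $\alpha_lI$, where $\alpha_l=\lceil2^{-l}K\rceil/K\ge2^{-l}$.

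Each entry is a 2-Lipschitz function of $V$. Since $\log n\le2K^{1/10}$, Fact 5 and a union bound show that, with probability at least $1-2Ln^2e^{-cK^{1/5}}\ge0.9$,

$$(M_l)_{ii}\ge2^{-l-1},\qquad|(M_l)_{ij}|\le K^{-2/5}\qquad\text{for all }l\text{ and }i\ne j.\tag{6}$$

Fix such a $V$. Let $a\in\mathcal S_m$ have support $J$. We construct sets $D_L,\dots,D_1$, each containing $J$, so that each has a short description given the preceding one.

*Step 1: most entries of $a$ can be detected from the other entries.* Fix $l$, and put $p=2^{-l}$ and $h=pm$, which is an integer. Let $N$ be $M_l$ with its diagonal set to zero. As a difference of two positive semidefinite contractions, $N$ has operator norm at most one.

Since $\|M_la\|^2\le p^3m$, at most $16h$ indices satisfy $|(M_la)_i|>p/4$. Call the remaining indices of $J$ *regular*. By (6), a regular index satisfies $|(Na)_i|\ge p/4$.

*Step 2: a small sample detects most regular indices.* Let $z$ equal $\operatorname{sign}(a_j)e_j$ with probability $|a_j|/m$, and zero with the remaining probability. This is possible because $\|a\|_1\le m$. Let $b$ be the sum of $h$ independent copies of $z$. Then $b$ is supported in $J$, and

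$$\|b\|_1\le h,\qquad\mathbb Eb=pa,\qquad\mathbb E\|b\|^2\le h+p^2m\le2h.$$

With $\tau=p^5/128$, define

$$s_i(b)=\sum_jN_{ij}^2|b_j|,\qquad C(b)=\{i:\ (Nb)_i^2+s_i(b)\ge\tau\}.$$

We claim that a regular index $i$ lies outside $C(b)$ with probability at most $p$. The copies of $z$ never cancel, so $s_i(b)$ is a sum of $h$ independent copies of $(Nz)_i^2$. Put $v=\mathbb Es_i(b)$. Then $\operatorname{Var}(Nb)_i\le v$, and (6) gives $\operatorname{Var}s_i(b)\le K^{-4/5}v$.

- Suppose $v\le2\tau$. The event $i\notin C(b)$ forces $|(Nb)_i|<p^2/8$, whereas $|\mathbb E(Nb)_i|\ge p^2/4$. By Chebyshev's inequality, its probability is at most $128\tau/p^4=p$.
- Suppose $v>2\tau$. The event forces $s_i(b)<v/2$. Its probability is at most $4K^{-4/5}/v\le256K^{-4/5}p^{-5}$. This is at most $p$ for large $K$, because $p\ge\frac12K^{-1/10}$.

Since $|J|\le m$, the expected number of regular indices outside $C(b)$ is at most $h$. By Markov's inequality, some realization $b$ misses at most $3h$ of them and also has $\|b\|^2\le6h$. Fix this $b$ and set $D_l=C(b)\cup J$. Then

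$$|J\setminus C(b)|\le19h,\qquad|D_l|\le\frac{\|b\|^2+\|b\|_1}\tau+m\le2^{4l+10}m.$$

*Step 3: counting.* A set of $d$ coordinates supports at most

$$\binom{2d+s}s\le\big(e(1+2d/s)\big)^s\tag{7}$$

integer vectors of $\ell_1$ norm at most $s$.

Put $D_{L+1}=\{1,\dots,n\}$. The set $D_l$ is determined by $b$ and the indicator vector of $J\setminus C(b)$. Both are supported in $J\subset D_{l+1}$ and have $\ell_1$ norm at most $19h$. Given $D_{l+1}$, the logarithm of the number of possibilities for $D_l$ is therefore at most

$$38h\log\big(e(1+2|D_{l+1}|/h)\big).$$

For $l<L$ this is $O(l\,2^{-l}m)$, because $|D_{l+1}|/h\le2^{5l+14}$. For $l=L$ it is $O(m)$, because $\log n\le2^{L+1}$.

Summing over $l$ shows that there are $2^{O(m)}$ possibilities for $D_1$. Finally, $a$ is supported in $D_1$, where $|D_1|\le2^{14}m$, and $\|a\|_1\le m$. By (7), each $D_1$ accounts for $2^{O(m)}$ vectors $a$. All implied constants are absolute. ∎
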